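# A Short Convergence Proof of Sparse Semidefinite Relaxations for Concave Cost Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Mizutani and Yamashita on semidefinite programming (SDP) relaxations for transportation problems with $p\ge2$ suppliers, $q\ge2$ demanders, positive and balanced supplies and demands, and quadratic or square root concave costs. For each relaxation order $\omega\ge2$, their SDP has no duality gap, and its matrices have size $O((\min\{p,q\})^{\omega})$, which can be lowered to $O((\min\{p,q\})^{\omega-1})$ without changing the optimal value. These values converge to the global minimum. The original proof relies on a sparse Positivstellensatz and on Reznick's theorem, and we assume neither. Our main step is to split the finite array of Bernstein coefficients of a polynomial instead of the polynomial itself. This proves the sparse Positivstellensatz, under its usual running intersection and Archimedean assumptions, from the binomial theorem and the compactness of a cube. The only optimization theorem we quote is SDP strong duality, and it is not needed for convergence.

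**Key words:** transportation problem, SDP relaxation, correlative sparsity, Positivstellensatz, Bernstein basis

## 1 Introduction

Let $a_1,\dots,a_p$ be supplies and $b_1,\dots,b_q$ be demands, all positive, with the same total. The concave cost transportation problem (CCTP) is

$$
(\mathbf Q):\quad \text{Minimize}\ \sum_{i=1}^p\sum_{j=1}^q f_{ij}(x_{ij})\quad\text{subject to}\quad \sum_{j=1}^q x_{ij}=a_i,\quad \sum_{i=1}^p x_{ij}=b_j,\quad x_{ij}\ge0,
$$

where each $f_{ij}$ is concave. We treat quadratic costs and the costs $\mu_{ij}x_{ij}^{1/2}$ with $\mu_{ij}>0$, and we assume $p,q\geq2$, since otherwise there is only one feasible point.

Building on an idea of Kim et al. [7], Mizutani and Yamashita [12] changed the variables of $(\mathbf Q)$ so that the sparse SDP relaxations of Waki et al. [16] become small. They showed that the relaxation of a fixed order $\omega\ge2$ has matrices of size $O((\min\{p,q\})^\omega)$ and no duality gap, and that the optimal values converge to the minimum of $(\mathbf Q)$. They also lowered the exponent to $\omega-1$ by means of Reznick's theorem [13]. We prove all of these statements for the same SDPs; they are collected in Theorem 2.

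The difficult statement is convergence, which [12] takes from the sparse Positivstellensatz. Lasserre [10] proved that theorem through the moment problem and the gluing of measures, and Kojima and Muramatsu [8] removed an assumption from it. The shortest proof known to us, and the work closest to ours, is that of Grimm et al. [6]. They split a positive sparse polynomial into positive polynomials on the blocks of variables. To do so, they take partial minima, prove them continuous, and approximate them by polynomials while keeping a margin of positivity. They then apply Cassier's Positivstellensatz [5] to each block.

We reverse the order: we first expand the polynomial in the Bernstein basis, and then split its coefficients. The coefficients form a positive function on a finite grid, with the same sparsity as the polynomial. On a finite grid, partial minima can be subtracted exactly. Moreover, the resulting pieces are already certificates of nonnegativity. Thus the continuity argument, the Weierstrass approximation and Cassier's theorem all drop out. The individual ingredients are classical and are credited where they appear. The contribution is this way of combining them, which we have not seen elsewhere.

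Section 2 proves the convergence theorem for polynomial optimization problems (POPs). Section 3 applies it to CCTPs. Section 4 reduces the size of the SDPs, states the main theorem, and compares the proof with earlier ones. Section 5 contains closing remarks.

### 1.1 Notation and Terminology

For a set $C$ of variables, identified with their indices, $\mathbb R[C]$ is the ring of real polynomials in those variables. The set of sums of squares (SOS) of elements of $\mathbb R[C]$ is $\Sigma[C]$. An SOS polynomial of degree at most $2e$ is a sum of squares of polynomials of degree at most $e$, because leading forms of squares cannot cancel. Empty products equal $1$.

## 2 Sparse SDP Relaxations for POPs

### 2.1 Form of the Relaxations

For polynomials $f,g_1,\dots,g_m$ in $x=(x_1,\dots,x_n)$, let $\zeta$ be the infimum of

$$
(\mathbf P):\quad\text{Minimize}\ f(x)\quad\text{subject to}\quad g_k(x)\ge0,\ \ k=1,\dots,m.
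$$

Fix sets $C_1,\dots,C_\ell\subseteq\{1,\dots,n\}$, called *blocks*, and a partition $K_1,\dots,K_\ell$ of $\{1,\dots,m\}$.

**Assumption 1.**

*1-1. (Running intersection property.) For each $j\ge2$, the set $C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in some $C_i$ with $i<j$.*

*1-2. We have $f\in\mathbb R[C_1]+\dots+\mathbb R[C_\ell]$, and $g_k\in\mathbb R[C_i]$ for all $k\in K_i$.*

Put $\mathcal M_i=\Sigma[C_i]+\sum_{k\in K_i}\Sigma[C_i]\,g_k$. This set is closed under addition and under multiplication by elements of $\Sigma[C_i]$.

**Assumption 2.** *(Archimedean property.) Each $\mathcal M_i$ contains $\theta_i-\sum_{j\in C_i}x_j^2$ for some $\theta_i>0$.*

An element of $\mathcal M_1+\dots+\mathcal M_\ell$ is a sum of terms $\phi g$, where $\phi\in\Sigma[C_i]$ and $g$ is $1$ or some $g_k$ with $k\in K_i$. Let $\mathcal M^d$ be the cone of such sums in which every term has degree at most $d$. Define

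$$
\eta_d=\sup\{\eta: f-\eta\in\mathcal M^d\},\qquad
\lambda_d=\inf\{L(f): L(1)=1,\ L\ge0\text{ on }\mathcal M^d\},
$$

where $L$ ranges over linear functionals on polynomials.

When $d$ is at least the degrees of $f$ and the $g_k$, these are the values of a dual pair of SDPs. Indeed, a term $\phi g$ has the form $g\,\boldsymbol u^\top X\boldsymbol u$ with $X\succeq0$, where $\boldsymbol u$ lists the monomials in $C_i$ of degree at most $e=\lfloor(d-\deg g)/2\rfloor$. The corresponding dual constraint is $L(g\,\boldsymbol u\boldsymbol u^\top)\succeq0$. Both matrices have size

$$
\binom{|C_i|+e}{e}. \tag{1}
$$

For $d=2\omega$, this pair is the relaxation of order $\omega$ in [16, 12]. Both $\eta_d$ and $\lambda_d$ are nondecreasing in $d$, and

$$
\eta_d\le\lambda_d\le\zeta. \tag{2}
$$

The first inequality follows by applying $L$ to $f-\eta$. The second follows by taking $L$ to be evaluation at a feasible point.

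### 2.2 Convergence Theorem

The first lemma is variable elimination from dynamic programming [4]. It is also the minimization step of [6, Lemma 3], here with nothing to approximate.

**Lemma 1.** *Suppose Assumption 1-1 holds, and let $E$ be a nonempty finite set. Let $h=h_1+\dots+h_\ell$, where $h_i:E^n\to\mathbb R$ depends only on the coordinates in $C_i$. If $h\ge0$, then the $h_i$ can be chosen nonnegative.*

*Proof.* We use induction on $\ell$; the case $\ell=1$ is clear. Let $U=C_\ell\setminus(C_1\cup\dots\cup C_{\ell-1})$, and let $h^*$ be the minimum of $h_\ell$ over the coordinates in $U$. Then $h_\ell-h^*\ge0$. The function $h_1+\dots+h_{\ell-1}+h^*$ is the minimum of $h$ over the same coordinates, so it is nonnegative too. Finally, $h^*$ depends only on $C_\ell\setminus U$, which lies in some $C_i$ with $i<\ell$. Add $h^*$ to that $h_i$ and apply the induction hypothesis. ∎

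The next lemma is the main step. For a single block it is classical, and in one variable it goes back to Bernstein [2].

**Lemma 2.** *Suppose Assumption 1-1 holds. Let $F=F_1+\dots+F_\ell$, where $F_i$ is a polynomial in the variables $y_j$, $j\in C_i$. If $F>0$ on $[0,1]^n$, then $F=G_1+\dots+G_\ell$, where $G_i$ is a nonnegative linear combination of products of the polynomials $y_j$ and $1-y_j$, $j\in C_i$.*

*Proof.* Let $N$ be a positive integer exceeding the degrees of all $F_i$. Put $E=\{0,\dots,N\}$ and $\beta_r(t)=\binom Nr t^r(1-t)^{N-r}$ for $r\in E$. For $0\le a\le N$, the binomial theorem gives

$$
t^a=t^a\sum_{r=a}^N\binom{N-a}{r-a}t^{r-a}(1-t)^{N-r}
=\sum_{r\in E}\Bigl(\prod_{s=0}^{a-1}\frac{r-s}{N-s}\Bigr)\beta_r(t). \tag{3}
$$

For $\boldsymbol r\in E^n$, obtain $h_i(\boldsymbol r)$ from the monomial expansion of $F_i$ by replacing each power $y_j^a$ with $\prod_{s=0}^{a-1}(r_j-s)/(N-s)$. Then $h_i$ depends only on the coordinates in $C_i$. By (3), the sum $h=h_1+\dots+h_\ell$ satisfies

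$$
F=\sum_{\boldsymbol r\in E^n}h(\boldsymbol r)\prod_{j=1}^n\beta_{r_j}(y_j). \tag{4}
$$

For $r\in E$ we have $\bigl|\frac{r-s}{N-s}-\frac rN\bigr|\le\frac s{N-s}$, and the values of $s$ that occur are bounded independently of $N$. Hence $h(\boldsymbol r)-F(\boldsymbol r/N)\to0$ uniformly in $\boldsymbol r$ as $N\to\infty$. Since $F$ has a positive minimum on $[0,1]^n$, we can fix $N$ so that $h\ge0$.

By Lemma 1, we may now take every $h_i$ nonnegative. Let $G_i$ be the right side of (4) with $h_i$ in place of $h$. The factors with $j\notin C_i$ sum out, because $\sum_r\beta_r=1$. What remains has the required form. ∎

We can now prove the sparse Positivstellensatz of [10, 8, 6]. Two known devices reduce it to Lemma 2. The first, which passes from a ball to a cube, comes from [3, 14]; see [1, Lemmas 6 and 8]. The second is the penalty of Schweighofer [14], in the form used in [6, Theorem 4].

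**Theorem 1.** *Suppose Assumptions 1 and 2 hold. If $f>0$ on the feasible region of $(\mathbf P)$, then $f\in\mathcal M_1+\dots+\mathcal M_\ell$.*

*Proof.* Enlarge the $\theta_i$ to a common value and rescale the variables, so that $\rho_i=1-\sum_{j\in C_i}x_j^2\in\mathcal M_i$ for every $i$. The subset $\Sigma[C_i]+\Sigma[C_i]\rho_i$ of $\mathcal M_i$ is closed under sums and products, because $\rho_i^2$ is a square. For $j\in C_i$, it contains

$$
1\pm x_j=\tfrac12\Bigl((1\pm x_j)^2+\sum_{j'\in C_i\setminus\{j\}}x_{j'}^2+\rho_i\Bigr).
$$

Put $y_j=(1+x_j)/2$. It follows that $\mathcal M_i$ contains every nonnegative combination of products of the $y_j$ and $1-y_j$, $j\in C_i$.

Next, multiply the $g_k$ by positive constants so that $g_k\le1$ on $Q=[-1,1]^n$, and set

$$
F^{(t)}=f-\sum_{k=1}^m(1-g_k)^{2t}g_k,\qquad t=1,2,\dots.
$$

On $Q$, this sequence is nondecreasing. It tends to $f>0$ at feasible points and to $+\infty$ at all other points. The relatively open sets $\{x\in Q:F^{(t)}(x)>0\}$ therefore increase and cover $Q$. By compactness, $F^{(t)}>0$ on $Q$ for some $t$.

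Apply Lemma 2 to $F^{(t)}$, written in the variables $y_j$. We obtain $F^{(t)}=\sum_iG_i$ with $G_i\in\mathcal M_i$. Hence

$$
f=\sum_{i=1}^\ell\Bigl(G_i+\sum_{k\in K_i}(1-g_k)^{2t}g_k\Bigr)\in\mathcal M_1+\dots+\mathcal M_\ell.\qquad\blacksquare
$$

**Corollary 1.** *Under Assumptions 1 and 2, both $\eta_d$ and $\lambda_d$ tend to $\zeta$ as $d\to\infty$.*

*Proof.* For each $\eta<\zeta$, Theorem 1 puts $f-\eta$ in $\mathcal M^d$ for all large $d$. Now use (2). ∎

This is Theorem 1 of [12], which is quoted there without proof.

## 3 SDP Relaxations for CCTPs

The formulations in this section are those of [12], with the indices relabeled. Since suppliers and demanders can be interchanged, we take $p\le q$.

**Assumption 3.** *We have $2\le p\le q$, all $a_i$ and $b_j$ are positive, and $\sum_ia_i=\sum_jb_j=:\xi$.*

### 3.1 Change of Variables

Put $\bar a_i=\sum_{k>i}a_k$ and $\bar b_j=\sum_{l>j}b_l$. Introduce variables $z_{ij}$ for $1\le i<p$ and $1\le j<q$, and border them with the constants

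$$
z_{i0}=\bar a_i,\qquad z_{0j}=\bar b_j,\qquad z_{iq}=z_{pj}=0\qquad(0\le i\le p,\ 0\le j\le q).
$$

For $1\le i\le p$ and $1\le j\le q$, define

$$
v_{ij}(z)=z_{i-1,j-1}-z_{i-1,j}-z_{i,j-1}+z_{ij}.
$$

By telescoping, $x_{ij}=v_{ij}(z)$ is a bijection from the space of $z$ onto the matrices with row sums $a_i$ and column sums $b_j$. Its inverse is $z_{ij}=\sum_{k>i,\,l>j}x_{kl}$.

Choose any constants $\delta_{ij}>\min\{\bar a_i,\bar b_j\}$ and $\gamma_{ij}>\min\{a_i,b_j\}^{1/2}$; these ranges include the choices in [12]. Every feasible point of $(\mathbf Q)$ satisfies $0\le z_{ij}<\delta_{ij}$ and $x_{ij}^{1/2}<\gamma_{ij}$.

**Case: quadratic function.** If each $f_{ij}$ is a quadratic polynomial, then $(\mathbf Q)$ is equivalent to

$$
(\mathbf R_q):\quad\text{Minimize}\ \sum_{i,j}f_{ij}(v_{ij}(z))\quad\text{subject to}\quad v_{ij}(z)\ge0,\quad 0\le z_{ij}\le\delta_{ij}.
$$

**Case: square root function.** If $f_{ij}(x_{ij})=\mu_{ij}x_{ij}^{1/2}$ with $\mu_{ij}>0$, we use

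$$
(\mathbf R_s):\quad\text{Minimize}\ \sum_{i,j}\mu_{ij}w_{ij}\quad\text{subject to}\quad
\begin{array}{ll}
w_{ij}^2-v_{ij}(z)\ge0,& v_{ij}(z)\ge0,\\
0\le w_{ij}\le\gamma_{ij},& 0\le z_{ij}\le\delta_{ij}.
\end{array}
$$

For fixed $z$, the best choice is $w_{ij}=v_{ij}(z)^{1/2}$. Thus in both cases the optimal value $\zeta$ equals that of $(\mathbf Q)$.

### 3.2 Relaxations of the Transformed Problems

List the variables $z_{ij}$ column by column, as $z_{11},\dots,z_{p-1,1},z_{12},\dots$. If $p\ge3$, a *window* is the run of $p+1$ consecutive variables from $z_{ij}$ to $z_{i+1,j+1}$, where $i\le p-2$ and $j\le q-2$. It contains the $2\times2$ square with these opposite corners, so the variables of each $v_{kl}$ lie in some window. If $p=2$, a case for which [12] lists no windows, we take the consecutive pairs, or the single variable when $q=2$.

The blocks for $(\mathbf R_q)$ are the windows, ordered from left to right. The blocks for $(\mathbf R_s)$ are the windows followed by the sets $D_{ij}$, each consisting of $w_{ij}$ and the variables of $v_{ij}$. Every block has at most $\kappa$ elements, where

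$$
\kappa=p+1\ \text{ for }(\mathbf R_q),\qquad \kappa=\max\{p+1,5\}\ \text{ for }(\mathbf R_s). \tag{5}
$$

As in [12], the two bounds on a variable are repeated in every block containing that variable. Each remaining constraint is assigned to any one block containing its variables. From now on, $f$, $\mathcal M^d$, $\eta_d$ and $\lambda_d$ refer to $(\mathbf R_q)$ or $(\mathbf R_s)$ with these blocks.

**Lemma 3.** *Under Assumption 3, both problems satisfy Assumptions 1 and 2, and $\eta_3>-\infty$.*

*Proof.* The windows are intervals of equal length, so each meets the earlier ones only inside its predecessor. The set $D_{ij}$ meets earlier blocks only in the variables of $v_{ij}$, which lie in a window. This proves Assumption 1-1, and Assumption 1-2 holds by construction.

For a variable $u$ with bounds $0\le u\le\delta$, we use the identity

$$
\delta(\delta^2-u^2)=(\delta-u)^2u+(u^2+\delta^2)(\delta-u),
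$$

as in the appendix of [12]. Dividing by $\delta$ and summing over a block gives Assumption 2.

The identity also shows that $\delta^2-u^2\in\mathcal M^3$. Let $u$ and $u'$ be variables of one block with upper bounds $\delta$ and $\delta'$, where we also allow the constant $1$ with bound $1$. Then

$$
\delta^2+\delta'^2\pm2uu'=(u\pm u')^2+(\delta^2-u^2)+(\delta'^2-u'^2)\in\mathcal M^3.
$$

Since $f$ is a linear combination of such products $uu'$, we have $f+c\in\mathcal M^3$ for some constant $c$. ∎

For the duality gap, we follow the argument of [12] and use SDP strong duality [15, Theorem 3.1]: *if a linear function is minimized subject to a linear matrix inequality that has a positive definite solution, then the infimum equals the supremum of the dual SDP.*

**Proposition 1.** *Under Assumption 3, $\eta_{2\omega}=\lambda_{2\omega}$ for every $\omega\ge2$.*

*Proof.* The point $x_{ij}=a_ib_j/\xi>0$ is feasible for $(\mathbf Q)$ and corresponds to $z_{ij}=\bar a_i\bar b_j/\xi\in(0,\delta_{ij})$. For $(\mathbf R_s)$, also choose $w_{ij}\in(x_{ij}^{1/2},\gamma_{ij})$. All constraints hold strictly on a small ball around this point. Let $L$ be the average over that ball. Then $L(1)=1$, and $L(g\psi^2)>0$ whenever $g$ is $1$ or a constraint and $\psi$ is a nonzero polynomial. Every matrix $L(g\,\boldsymbol u\boldsymbol u^\top)$ is therefore positive definite, and strong duality applies. ∎

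## 4 Reducing the Size of the Relaxations

### 4.1 Terms of Highest Degree

A single observation handles both cost functions: terms of degree $2\omega$ cannot cancel.

**Proposition 2.** *For $(\mathbf R_q)$ and $(\mathbf R_s)$, we have $\eta_{2\omega-1}=\eta_{2\omega}$ for every $\omega\ge2$.*

*Proof.* Write $f-\eta\in\mathcal M^{2\omega}$ as a sum of terms $\phi g$ of degree at most $2\omega$. Since $\phi$ has even degree, a term of degree exactly $2\omega$ has $g=1$ or $g=w_{ij}^2-v_{ij}$. In either case its leading form is a nonzero SOS polynomial. A sum of such forms cannot vanish, whereas $\deg(f-\eta)\le2<2\omega$. Hence no term has degree $2\omega$, and $f-\eta\in\mathcal M^{2\omega-1}$. ∎

We have now proved everything needed for the main theorem.

**Theorem 2.** *Suppose Assumption 3 holds. Let the costs $f_{ij}$ be all quadratic polynomials, or all of the form $\mu_{ij}x_{ij}^{1/2}$ with $\mu_{ij}>0$. Let $\zeta$ be the minimum of $(\mathbf Q)$, and form the relaxations of Subsection 3.2.*

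*(a) For every $\omega\ge2$,*

$$
-\infty<\eta_{2\omega-1}=\lambda_{2\omega-1}=\eta_{2\omega}=\lambda_{2\omega}\le\zeta .
$$

*(b) This common value converges to $\zeta$ as $\omega\to\infty$.*

*(c) With $\kappa$ as in (5), the matrices have size at most $\binom{\kappa+\omega}{\omega}$ for $d=2\omega$, and at most $\binom{\kappa+\omega-1}{\omega-1}$ for $d=2\omega-1$. For fixed $\omega$, these sizes are $O((\min\{p,q\})^{\omega})$ and $O((\min\{p,q\})^{\omega-1})$.*

*Proof.* Propositions 1 and 2, inequality (2) and monotonicity give

$$
\eta_{2\omega}=\eta_{2\omega-1}\le\lambda_{2\omega-1}\le\lambda_{2\omega}=\eta_{2\omega}\le\zeta .
$$

Also $\eta_{2\omega-1}\ge\eta_3>-\infty$ by Lemma 3. This proves (a). Part (b) follows from Lemma 3 and Corollary 1, and (c) follows from (1). ∎

**Remark 1.** The case $d=2\omega$ contains Propositions 1 and 2 of [12]. The reduced SDP of [12, Subsection 4.2] uses the cone $\mathcal M^{2\omega-1}$ in the quadratic case. In the square root case it uses a cone between $\mathcal M^{2\omega-1}$ and $\mathcal M^{2\omega}$. Primal and dual values are both monotone in the cone, so (a) and (b) hold for those SDPs as well.

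**Remark 2.** In the square root case, the exact sizes displayed in [12] count only the windows. This does not affect their order of growth, but two small corrections are needed. First, $D_{ij}$ can have five elements, which exceeds $p+1$ when $p=3$; this explains the maximum in (5). Second, the reduction in [12] keeps the monomials of degree $\omega$ that involve $w_{ij}$. For $\omega=2$ this leaves matrices of size $11$, larger than the stated $p+2$ when $p\le8$. Proposition 2 removes those monomials, so the stated size $\binom{p+\omega}{\omega-1}$ is achieved for all $p\ge4$.

### 4.2 Comparison with Earlier Proofs

The table compares our argument with that of [12] when convergence is taken from [6].

| Step | Proof in [12] and [6] | Present proof |
|---|---|---|
| Moving to a cube | Penalty polynomial | The same |
| Splitting into blocks | Partial minima, their continuity, Weierstrass approximation with a margin | Partial minima on a finite set |
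| Certificate in each block | Cassier's theorem, quoted | Supplied by the expansion (4) |
| Zero duality gap | SDP strong duality | The same |
| Size reduction | Reznick's theorem, with one argument for each cost | Comparison of leading forms |

One can make [6] self-contained by inserting the constructive proofs of Schweighofer [14] or Averkov [1], which rest on Pólya's theorem. The resulting proof needs both the Weierstrass theorem and Pólya's theorem. Here the single elementary estimate following (4) does the work of both.

Sparse representations by products of constraints, such as Lemma 2, are known. Weisser et al. [17] derive one from the sparse Positivstellensatz, and Magron et al. [11] derive it from the splitting lemma of [6]. Our deduction runs in the opposite direction. Korda et al. [9] obtain convergence rates for sparse hierarchies. They too split into polynomials first, and then apply Jackson kernels.

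## 5 Concluding Remarks

Our proof gives no convergence rate. It applies to the SDPs in which the bounds are repeated in every block, as in the theorems of [12]. We make no claim about the lighter SDPs used in the experiments of that paper.

The concavity of the quadratic costs was never used. Also, as noted in [12], the dual relaxations give upper bounds. If $L$ is feasible for any $d\ge3$, then $x_{ij}=L(v_{ij})$ is nonnegative and has the required row and column sums, so its cost is at least $\zeta$.
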